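# An Exact Efficiency Bound for Convex Criteria of the Fitted Values in the Heteroscedastic Accelerated Failure Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Kaplan–Meier weighted least absolute deviations estimation minimizes a convex function of the fitted values that is built from the censored outcomes alone. We determine how much any other function of this kind, additive or not, can gain. The setting is median regression of fixed dimension with completely independent censoring. The target is the coefficient of a covariate that, under a reference law, is standard normal and independent of the other variables. Under regularity conditions, we bound the local probability of recovering its sign while estimating the other coefficients consistently. If the other covariates are bounded, the bound exceeds one half exactly when one censoring moment is finite, and it is then approached by adding a linear term to the weighted criterion. Near a normal design with two covariates, symmetric errors and censoring tail $\exp(-\nu t^2/2)$, $\nu>1$, the smallest recoverable coefficient has order $n^{-1/(1+\nu)+o(1)}$. If follow-up is bounded instead, a single distribution defeats every such criterion. In both examples, weights that use the covariates achieve the root-$n$ rate.

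**Keywords** Convex criterion, efficiency bound, heteroscedastic errors, Kaplan–Meier weights, oracle property, sign recovery

**MR(2010) Subject Classification** 62N02, 62G20, 62C20

## 1 Introduction

Median regression allows the accelerated failure time model to have heavy-tailed and heteroscedastic errors. Huang, Ma and Xie [10] fitted it by weighted least absolute deviations (WLAD), using the Kaplan–Meier weights studied by Stute [18]. Wang, Wu and Yang [21] added an adaptive penalty and established root-$n$ consistency and the oracle property. The method is a linear program, and its Kaplan–Meier weights need no preliminary regression. However, Conditions (C3) and (C5) of [21] require follow-up to cover all failure times and restrict the tails of the weights.

There are two familiar ways to depart from this method. One gives up convexity (Honoré, Khan and Powell [9]; De Backer et al. [6]). The other lets the weights depend on the covariates (Newey and Powell [12]; Tang et al. [20]). We ask how far the results of [21] can be improved without either step.

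Some improvements are known. Peng and Fine [14] used a convex criterion in which only failures below the fitted quantile are inversely weighted. Augmentation of inverse weighted equations goes back to Robins and Rotnitzky [16]; see Bang and Tsiatis [2] for medians. Overgaard [13] compared three Kaplan–Meier based methods for mean regression and found no uniform winner. These papers analyze particular constructions.

The closest optimality theory is that of Feng et al. [7], who found the best convex loss $\sum_i\ell(Y_i-b^\top X_i)$ for uncensored regression with independent errors. Compton and Schramm [5] proved a barrier for such losses under heteroscedastic noise, and Celentano and Montanari [4] proved one for convex penalties on least squares. In censored regression, each weight may depend on all outcomes and the loss need not be a sum over subjects. We know of no earlier efficiency bound for this class.

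We make two contributions. First, we bound the performance of every convex function of the fitted values that is chosen from the outcomes, even with knowledge of the true distribution. For the coefficient of an independent normal covariate, the variance factor $E\{1/\bar G(T)\}$ of WLAD can be reduced to

$$E\left[\frac{\{\operatorname{sgn}\varepsilon-a_*(T)\}^2}{\bar G(T)}\right],\qquad a_*(t)=E(\operatorname{sgn}\varepsilon\mid T>t),$$

and no further, under the conditions of Section 3. Here $T$ is the failure time, $\varepsilon$ is the error and $\bar G$ is the survival function of the censoring time. Second, in a normal design where this factor is infinite, we find the exponent that replaces $1/2$.

Section 2 defines the procedures and Section 3 states the results. Sections 4 and 5 cover computation and examples, and Section 6 discusses scope. The proofs are in the Appendix.

## 2 Method

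Consider the model

$$T=\beta_0^\top X+\varepsilon,\qquad \operatorname{median}(\varepsilon\mid X)=0,\tag{2.1}$$

with $X\in\mathbb R^d$ and $d$ fixed. The censoring time is $C\le\infty$, and the *outcome* is $O=(Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. We observe $n$ independent copies of $(X,O)$. Write

$$S(t)=\Pr(T>t),\qquad \bar G(t)=1-G(t)=\Pr(C>t),\qquad \tau_C=\sup\{t:\bar G(t)>0\}.$$

We set $0/0=0$. The standard normal density and distribution function are $\phi$ and $\Phi$.

Split $X=(U^\top,W)^\top$ with $W$ scalar, and split $b=(b_U^\top,b_W)^\top$ accordingly. A *convex procedure* minimizes

$$Q(b)=L(b^\top X_1,\ldots,b^\top X_n)+\pi(b_U)+\pi_0(b_W).\tag{2.2}$$

Here $L$ and $\pi$ are finite convex functions. They may depend measurably on $O_1,\ldots,O_n$, and also on $n$ and the true distribution, but not on the observed covariates. The penalty $\pi_0$ may depend on all the data and need only satisfy $\pi_0\ge0=\pi_0(0)$.

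Possible choices of $L$ include weighted least squares and WLAD with any nonnegative outcome-based weights, the Gehan loss used in [3], and Cox's negative log partial likelihood. The estimator of [21] agrees with a procedure of the form (2.2) whenever the adaptive penalty weights on $b_U$ vanish. This has probability tending to one if the initial estimator is consistent, those coefficients are nonzero and the tuning parameter tends to zero.

We next define the criteria that approach the bound. Let $\bar G_n$ be the Kaplan–Meier estimator of $\bar G$. The Kaplan–Meier weights and their versions stopped at $t$ are

$$w_i=\frac{\delta_i}{n\bar G_n(Y_i-)},\qquad w_i^t=w_iI(Y_i\le t)+\frac{I(Y_i>t)}{n\bar G_n(t)},$$

with $w_i^{-\infty}=1/n$. A *tilt* is a finite sum $a(t)=\sum_k\alpha_kI(t>t_k)$ with $-\infty\le t_k<\tau_C$ and $\sum_k\alpha_k=1$. Put $\bar w_i=\sum_k\alpha_kw_i^{t_k}$ and

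$$L_a(b)=\sum_{i=1}^nw_i|Y_i-b^\top X_i|+\sum_{i=1}^n(w_i-\bar w_i)b^\top X_i.$$

Up to an additive constant,

$$L_a(b)=2\sum_iw_i(b^\top X_i-Y_i)_+-\sum_i\bar w_i\,b^\top X_i.\tag{2.3}$$

The tilt $a\equiv1$ has $\bar w_i=1/n$ and gives the criterion of Peng and Fine [14].

Let $\tilde\beta$ minimize $L_a$. Following [21], let $\hat\beta$ minimize

$$L_a(b)+\sum_{j=1}^dp'_{\lambda_n}(|\tilde\beta_j|)|b_j|.$$

We assume that, for some $a_0>0$, $p'_\lambda(t)\ge(\lambda-t/a_0)_+$ for $t\ge0$ and $p'_\lambda(t)=0$ for $t\ge a_0\lambda$.

## 3 Asymptotic Properties

We use the following conditions.

**(A1)** The conditional error density $f(e\mid x)$ is bounded by a constant $\bar f$ and is continuous at $e=0$. Also $E\|X\|^2<\infty$, and $A=2E\{XX^\top f(0\mid X)\}$ is nonsingular.

**(A2)** $C$ is independent of $(X,T)$, and $G$ is continuous on $(-\infty,\tau_C)$.

**(A3)** $\beta_0^\top X<\tau_C$ almost surely, and $E\{\|X\|^2I(\varepsilon<0)/\bar G(T)\}<\infty$.

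The lower bounds hold near a reference law $P_0$, which need not satisfy (A3).

**(R)** $P_0$ satisfies (A1) and (A2) with $\beta_0=(\beta^\top,0)^\top$. The covariate $W$ is $N(0,1)$ and independent of $(U,T,C)$. The index $Z=\beta^\top U$ has a continuous distribution. The density $f(e\mid u)$ is positive and continuous in $e$.

Write $f_0(u)=f(0\mid u)$. With expectations under $P_0$, define $a_*(t)=E(\operatorname{sgn}\varepsilon\mid T>t)$ and

$$V_*=E\left[\frac{\{\operatorname{sgn}\varepsilon-a_*(T)\}^2}{\bar G(T)}\right],\qquad \sigma_*=\frac{\sqrt{V_*}}{2Ef_0(U)}.\tag{3.1}$$

Both may be infinite.

We now construct laws under which $W$ has a small positive coefficient. Let $\mathcal M$ consist of the bounded functions $m(u,t)$ that vanish on some strip $|t-\beta^\top u|<\rho$, $\rho>0$, and satisfy

$$E\{m(U,T)\operatorname{sgn}\varepsilon\mid U\}=1.$$

For $0<\gamma<1/e$, put $l_\gamma=\log(1/\gamma)$ and $\zeta_\gamma(w,u)=2\int_0^{\gamma w}f(e\mid u)\,de$. Call $(\gamma,m)$ *admissible* if $m$ vanishes for $|t-\beta^\top u|\le2\gamma l_\gamma$ and $2\bar f\gamma l_\gamma\|m\|_\infty\le1/2$. Define the law $P_{\gamma,m}$ of $(U,W,T,C)$ by

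$$\frac{dP_{\gamma,m}}{dP_0}\ \propto\ I(|w|\le l_\gamma)\{1+\zeta_\gamma(w,u)m(u,t)\}.\tag{3.2}$$

The factor in braces lies in $[1/2,3/2]$. For $|w|\le l_\gamma$ and $z=\beta^\top u$,

$$\int\operatorname{sgn}(t-z-\gamma w)\{1+\zeta_\gamma m(u,t)\}f(t-z\mid u)\,dt=-\zeta_\gamma+\zeta_\gamma=0.$$

Thus $P_{\gamma,m}$ satisfies (2.1), (A1) and (A2), with coefficient vector $(\beta^\top,\gamma)^\top$.

For $\eta\ge0$, let $\mathcal K_\eta=\{\lambda x:\lambda>0,\ \|x-\beta\|\le\eta\}$. Let $\mathcal S_\eta$ be the event that $Q$ has a minimizer and that every minimizer satisfies $b_U\in\mathcal K_\eta$ and $b_W>0$. For $d=2$, the event $\mathcal S_0$ says only that both signs are correct. Below, $\sup_Q$ ranges over all convex procedures.

**Theorem 3.1** (Lower bound) *Assume* (R). *For any $h,\epsilon>0$ there is $m\in\mathcal M$ such that, for every sequence $\eta_n\to0$,*

$$\limsup_{n\to\infty}\ \sup_Q\ P_{h/\sqrt n,\,m}(\mathcal S_{\eta_n})\le\Phi(h/\sigma_*)+\epsilon.$$

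One sequence of laws works against all procedures at once. In particular, suppose that under all these alternatives the minimizers of a convex procedure are consistent and $\sqrt n(b_W-h/\sqrt n)$ converges to $N(0,\sigma^2)$. Then $\sigma\ge\sigma_*$.

**Theorem 3.2** (Oracle property) *Assume* (A1)–(A3), *fix a tilt $a$, and let*

$$\Sigma_a=E(XX^\top)+\int_{t<\tau_C}\operatorname{Cov}[X\{\operatorname{sgn}\varepsilon-a(t)\}\mid T>t]\,\frac{S(t)\,dG(t)}{\bar G(t)^2}.$$

*Then $\sqrt n(\tilde\beta-\beta_0)\xrightarrow{D}N(0,A^{-1}\Sigma_aA^{-1})$. Let subscripts* 1 *and* 2 *refer to the nonzero and zero coordinates of $\beta_0$. If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then $\Pr(\hat\beta_2=0)\to1$ and*

$$\sqrt n(\hat\beta_1-\beta_{10})\xrightarrow{D}N(0,A_{11}^{-1}\Sigma_{a,11}A_{11}^{-1}).$$

Condition (C5)(i) of [21] alone implies (A3). Hence, when the error density is bounded and $G$ is continuous below $\tau_C$, the linear term removes the need for (C3) and (C5)(ii).

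**Theorem 3.3** (Sharpness) *Assume* (R).

(1) *We have $V_*\le4E\{I(\varepsilon<0)/\bar G(T)\}-1\le2V_*-1$. If $U$ is bounded, then $P_0$ satisfies* (A3) *if and only if $V_*<\infty$.*

(2) *Suppose $P_0$ satisfies* (A3). *For any $h,\epsilon>0$ there is a tilt $a$, depending on $P_0$, such that the procedure $Q=L_a$ satisfies*

$$\lim_{n\to\infty}P_{h/\sqrt n,\,m}(\mathcal S_{\eta_n})\ge\Phi(h/\sigma_*)-\epsilon$$

*for every $m\in\mathcal M$, provided that $\sqrt n\eta_n\to\infty$.*

The next theorem quantifies the loss in a design where $V_*=\infty$.

**Theorem 3.4** (Slower rates) *Assume* (R) *with $d=2$, $\beta=1$, $U\sim N(0,1)$, and $\varepsilon$ symmetric and independent of $U$.*

(1) *Suppose $-2t^{-2}\log\bar G(t)\to\nu\in(1,\infty)$ as $t\to\infty$. If $\kappa>1/(1+\nu)$, there are pairs $(n^{-\kappa},m_n)$, admissible for large $n$, with*

$$\limsup_{n\to\infty}\ \sup_Q\ P_{n^{-\kappa},\,m_n}(\mathcal S_0)\le\tfrac12.$$

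*If $0<\kappa<1/(1+\nu)$, the minimizers of $L_1$ have error $o_P(n^{-\kappa})$ along every admissible sequence $(\gamma_n,m_n)$ with $\gamma_n\to0$.*

(2) *Suppose $\tau_C<\infty$. For each $\epsilon>0$ there is one admissible pair such that $P_{\gamma,m}(\mathcal S_0)\le1/2+\epsilon$ for every $n$ and every convex procedure.*

(3) *In both cases, an estimator with covariate-dependent weights has error $O_P(n^{-1/2})$ along every admissible sequence.*

## 4 Computation

The tilt changes only the linear cost in the WLAD linear program, and all weights are obtained from one sorting of the outcomes. The program can be unbounded in a small sample, but under (A1)–(A3) the probability of this tends to zero.

The best tilts approximate $a_*$, which depends on the unknown law. The choice $a\equiv1$ needs no tuning. Its variance factor is the middle term in Theorem 3.3(1), so under (R) and (A3) its efficiency relative to the bound is at least one half.

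## 5 Examples

The examples are analytical, and each assumes (R).

**Example 5.1** Without censoring, $V_*=1$. Ordinary least absolute deviations therefore attains the bound for every form of heteroscedasticity allowed by (R). No convex procedure recovers the gain from the density weights of [12].

**Example 5.2** Let $U$ be bounded, $\varepsilon$ standard Cauchy and independent of $U$, and $C$ normal. The WLAD factor $E\{1/\bar G(T)\}$ is infinite, while $V_*$ is finite and Theorem 3.2 applies.

**Example 5.3** Let $U=Z$ be uniform on $(0,1)$, let $\varepsilon$ be independent of $U$, and let $\bar G(t)=(1-t)^\alpha$ on $[0,1]$, with $\alpha>0$. Both (C3) and (C5)(i) of [21] fail. The subdensity of $T$ on $\{\varepsilon<0\}$ has order $1-t$ as $t\uparrow1$, so $V_*<\infty$ exactly when $\alpha<2$. For $\alpha<2$ the tilted estimator has the oracle property. For $\alpha\ge2$ the bound in Theorem 3.1 is $1/2+\epsilon$ for every $h$.

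**Example 5.4** In Theorem 3.4, let $C$ be normal with variance $\sigma_C^2<1$. The critical exponent is $\sigma_C^2/(1+\sigma_C^2)$, which equals $1/5$ for $\sigma_C=1/2$. Part (2) of the theorem combines a normal index with bounded censoring times, as do most simulations in [21].

## 6 Remark

Within the class (2.2), and for the coefficient considered here, a linear term accounts for all the local improvement available over WLAD whenever (A3) holds. The lower bounds do not cover nonconvex losses or weights computed from the covariates, including weights from a preliminary regression. The alternatives (3.2) perturb the design as well as the errors, which model (2.1) permits. We do not claim a bound for arbitrary coefficients in arbitrary designs.

## Appendix

Bold letters stack the $n$ observations, and $\|\cdot\|_2$ is the norm of $L^2(P_0)$. Under (R), call a random vector $U^\dagger$ a *companion of range $D$* if $\|U-U^\dagger\|\le D$ and $(U,U^\dagger,O)$ has the same law as $(U^\dagger,U,O)$. Put $Z^\dagger=\beta^\top U^\dagger$. Let $\mathcal C$ be the set of functions

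$$c=\Lambda E(Z-Z^\dagger\mid U,O),\qquad\Lambda\ge0,\tag{A.1}$$

over all companions of finite range. Mixing companions shows that $\mathcal C$ is a convex cone.

The first lemma shows that a convex procedure cannot exploit the part of $E(W\mid U,O)$ that lies in $\mathcal C$. The use of convexity together with conditional averaging of covariates has a precedent, for additive losses, in Li and Duan [11].

**Lemma A.1** *Let $(U,O)$ have its $P_0$ law. Suppose $W=N+\Delta$, where $N\sim N(0,1)$ is independent of $(U,O)$, and*

$$E(\Delta\mid U,O)=c+r,\qquad\operatorname{Var}(\Delta\mid U,O)\le v^2,$$

*with $c$ given by* (A.1) *for a companion of range $D$. Then every convex procedure satisfies*

$$\Pr(\mathcal S_\eta)\le\Phi(\sqrt n\|r\|_2)+\Lambda D(\|\beta\|+\eta\sqrt n)+2v^{2/3}.$$

*Proof* The compact convex sets $B_k=\{\lambda x:1/k\le\lambda\le k,\ \|x-\beta\|\le\eta\}$ increase to $\mathcal K_\eta$. For fixed $k$, define the finite convex function

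$$H(y)=\min_{b\in B_k}\{L(\mathbf Ub+y)+\pi(b)\},\qquad y\in\mathbb R^n.$$

Let $\xi$ be its subgradient of least norm at zero, rescaled to unit length if it is nonzero. This is a measurable function of $(\mathbf U,\mathbf O)$.

On $\mathcal S_\eta$, a minimizer $\hat b$ has $\hat b_U\in B_k$ for all large $k$, and no point with $b_W=0$ is a minimizer. Since $\pi_0\ge0=\pi_0(0)$, we get $H(\hat b_W\mathbf W)\le Q(\hat b)<H(0)$, and hence $\xi^\top\mathbf W<0$. By Fatou's lemma, it suffices to bound $\Pr(\xi^\top\mathbf W<0)$ for fixed $k$.

Give each subject a companion, independently. Let $\mathcal G$ be generated by the outcomes and the unordered pairs $\{U_i,U_i^\dagger\}$. Given $\mathcal G$, the rows of $\mathbf U$ are independent fair choices from these pairs. Let $\mathbf U'$ be a conditionally independent copy, and use primes for quantities computed from it. The functions $L$ and $\pi$ are the same for both copies.

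Suppose $H'(0)\le H(0)$, and let $b'\in B_k$ attain $H'(0)$. Then

$$H\{(\mathbf U'-\mathbf U)b'\}\le H'(0)\le H(0),$$

so $\xi^\top(\mathbf U'-\mathbf U)b'\le0$. A positive multiple of $b'$ lies within $\eta$ of $\beta$. Therefore

$$H'(0)\le H(0)\quad\Longrightarrow\quad\xi^\top(\mathbf Z'-\mathbf Z)\le\eta D\sqrt n.\tag{A.2}$$

Put $\bar{\mathbf Z}=(\mathbf Z+\mathbf Z^\dagger)/2$, which is $\mathcal G$-measurable. For $x>0$, let

$$\mathcal E=\{\xi^\top(\mathbf Z-\bar{\mathbf Z})<-x-\eta D\sqrt n\}.$$

Conditional independence and Jensen's inequality give $\Pr(\mathcal E\cap\mathcal E')\ge\Pr(\mathcal E)^2$. We use, in turn, the symmetry of the two copies, (A.2), and Hoeffding's inequality given $(\mathcal G,\mathbf U)$:

$$\begin{aligned}\tfrac12\Pr(\mathcal E)^2&\le\Pr\{\mathcal E,\ \mathcal E',\ H'(0)\le H(0)\}\\&\le\Pr\{\mathcal E,\ \xi^\top(\mathbf Z'-\bar{\mathbf Z})<-x\}\\&\le\Pr(\mathcal E)\exp\{-2x^2/(\|\beta\|D)^2\}.\end{aligned}$$

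Thus $\Pr(\mathcal E)\le2\exp\{-2x^2/(\|\beta\|D)^2\}$. Since $\mathbf c=2\Lambda E(\mathbf Z-\bar{\mathbf Z}\mid\mathbf U,\mathbf O)$, Jensen's inequality and integration over $x$ bound the negative part:

$$E(\xi^\top\mathbf c)_-\le\Lambda D(\sqrt{2\pi}\,\|\beta\|+2\eta\sqrt n).\tag{A.3}$$

Now condition on $(\mathbf U,\mathbf O)$ with $\xi\ne0$. The variable $\xi^\top\mathbf N$ is standard normal. By Chebyshev's inequality, $|\xi^\top(\boldsymbol\Delta-\mathbf c-\mathbf r)|$ exceeds $v^{2/3}$ with probability at most $v^{2/3}$. Hence

$$\Pr(\xi^\top\mathbf W<0\mid\mathbf U,\mathbf O)\le\Phi\{\|\mathbf r\|+(\xi^\top\mathbf c)_-+v^{2/3}\}+v^{2/3}.$$

The function $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz and is concave on $[0,\infty)$. Taking expectations and using (A.3) proves the lemma. □

For $m\in\mathcal M$, put $\mu_m=2f_0(U)E(m\mid U,O)$.

**Lemma A.2** *Under* (R), $\inf\{\|\mu_m-c\|_2:m\in\mathcal M,\ c\in\mathcal C\}\le1/\sigma_*$.

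*Proof* The set $\mathcal M$ is affine. With $\rho=1/(4\bar f)$, it contains

$$m_0=\operatorname{sgn}(\varepsilon)I(|\varepsilon|\ge\rho)/\Pr(|\varepsilon|\ge\rho\mid U).$$

We may suppose that the infimum $\varrho$ is positive. Projecting zero onto the closure of the convex set $\{\mu_m-c\}$ gives a function $\psi(U,O)$ with $\|\psi\|_2=1$ and $E\{\psi(\mu_m-c)\}\ge\varrho$ for all $m$ and $c$. Consequently $E(\psi c)\le0$ on $\mathcal C$, while $E(\psi\mu_m)$ is constant on $\mathcal M$ and at least $\varrho$.

*Step 1: the conditional mean of $\psi$.* Put $\bar\psi=E(\psi\mid U,T)$ and $\vartheta(U)=E(\bar\psi m_0\mid U)$. If $m_1$ is bounded and vanishes on a strip around $\varepsilon=0$, then

$$m_0+m_1-E(m_1\operatorname{sgn}\varepsilon\mid U)\,m_0\in\mathcal M.$$

Constancy gives $E[f_0m_1\{\bar\psi-\vartheta\operatorname{sgn}\varepsilon\}]=0$. Since $m_1$ is arbitrary and $f_0>0$, we have $\bar\psi=\vartheta(U)\operatorname{sgn}\varepsilon$.

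*Step 2: monotonicity.* Let $U'$ be a conditionally independent copy of $U$ given $O$. Consider the symmetric event on which $\|U-U'\|\le D$ and

$$\Pi:=\{\psi(U,O)-\psi(U',O)\}(Z-Z')>0.$$

Set $U^\dagger=U'$ on this event and $U^\dagger=U$ elsewhere. This is a companion. For $\Lambda=1$, $E(\psi c)$ is half the integral of $\Pi$ over the event, so the event is null. Letting $D\to\infty$ gives $\Pi\le0$ almost surely.

Because $f>0$, the conditional law of $U$ given $O$ is equivalent to its marginal law. Thus, for almost every pair $(u,u')$ with $z<z'$, the difference $\psi_\Delta(o)=\psi(u,o)-\psi(u',o)$ is nonnegative for almost every outcome $o$.

*Step 3: the form of $\psi$.* This step is a censored analogue of the characterization of convex losses for quantiles; compare [17]. For such a pair and almost every $t$,

$$\vartheta(u)\operatorname{sgn}(t-z)-\vartheta(u')\operatorname{sgn}(t-z')=\bar G(t)\psi_\Delta(t,1)+\int_{y<t}\psi_\Delta(y,0)\,dG(y)\ge0.\tag{A.4}$$

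Taking $t<z$ and then $t>z'$ shows that $\vartheta(u)=\vartheta(u')$. Since $Z$ is continuous, $\vartheta$ is constant. Moreover,

$$0<\varrho\le E(\psi\mu_m)=2\vartheta Ef_0(U).\tag{A.5}$$

For $t>z'$ the left side of (A.4) vanishes, so $\psi_\Delta(y,0)=0$ for $G$-almost every $y$. Hence $\psi$ does not depend on $U$ when $\delta=0$.

If $\Pr(Z>\tau_C)>0$, taking $\max(z,\tau_C)<t<z'$ in (A.4) gives $2\vartheta=0$, which contradicts (A.5). So $Z\le\tau_C$, and $\operatorname{sgn}\varepsilon=a_*(T)=1$ on $\{T>\tau_C\}$.

*Step 4: the norm of $\psi$.* Fix $t_1<\tau_C$ and let $F=1-S$. Define the bounded functions

$$k(U,T)=\frac{\{\operatorname{sgn}\varepsilon-a_*(T)\}I(T\le t_1)}{\bar G(T)},\qquad\bar k(t)=E(k\mid T=t),\qquad J(y)=\int_{-\infty}^y\frac{\bar k\,dF}{S}.$$

Put $\omega=\delta k-J(Y)$. Fubini's theorem gives $EJ(Y)^2=2\int J\bar k\bar G\,dF=2E\{\delta kJ(Y)\}$. Therefore $E\omega^2=E\{k^2\bar G(T)\}$, which we denote by $V_{t_1}$.

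Fubini's theorem also gives $E\{k-J(T)\mid T>y\}=-J(y)$. Since $\psi$ is a function of $C$ alone when $\delta=0$,

$$E(\psi\omega)=E[\psi\{k-J(T)\}]=\vartheta E[\operatorname{sgn}(\varepsilon)\{k-J(T)\}]=\vartheta E[k\{\operatorname{sgn}\varepsilon-a_*(T)\}]=\vartheta V_{t_1}.$$

The Cauchy–Schwarz inequality yields $\vartheta^2V_{t_1}\le1$. Letting $t_1\uparrow\tau_C$ gives $\vartheta^2V_*\le1$, and (A.5) gives $\varrho\le1/\sigma_*$. □

*Proof of Theorem* 3.1 By Lemma A.2, choose $m$ and $c$ with $\Phi(h\|\mu_m-c\|_2)\le\Phi(h/\sigma_*)+\epsilon$. The pair $(\gamma,m)$ is admissible for small $\gamma$.

As $\gamma\to0$, dominated convergence gives $\zeta_\gamma/\gamma\to2f_0(U)W$ in $L^2(P_0)$. Also $P_0(|W|>l_\gamma)=o(\gamma^2)$. Hence, in $L^2(P_0)$,

$$(dP_{\gamma,m}/dP_0)^{1/2}=1+\gamma f_0(U)m(U,T)W+o(\gamma).\tag{A.6}$$

For the observed data, (3.2) holds with $E(m\mid U,O)$ in place of $m$, and the expansion becomes $1+\gamma\mu_mW/2+o(\gamma)$.

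The same expansion holds for the law under which $(U,O)$ is unchanged and $W\mid U,O\sim N(\gamma\mu_m,1)$. At $\gamma=h/\sqrt n$, the two observed laws are thus at Hellinger distance $o(n^{-1/2})$. Their $n$-fold products differ by $o(1)$ in total variation.

Apply Lemma A.1 to the second law, with $\Delta=\gamma c+\gamma(\mu_m-c)$ and $v=0$. Uniformly in $Q$,

$$P_{\gamma,m}(\mathcal S_{\eta_n})\le\Phi(h\|\mu_m-c\|_2)+h\Lambda D(\|\beta\|/\sqrt n+\eta_n)+o(1).\qquad\square$$

For the upper bounds, let

$$M_i(t)=I(Y_i\le t,\delta_i=0)-\int_{-\infty}^tI(Y_i\ge y)\,\frac{dG(y)}{\bar G(y)}.$$

The next lemma follows Gill's martingale method [8]. Its expansion is that of [16, 18], under a moment condition of the kind used by Akritas [1].

**Lemma A.3** *Assume* (A2), *and let $T$ be continuously distributed. For a function $\varphi(X,T)$, put $s_\varphi^2=E\{\varphi^2/\bar G(T)\}$. Uniformly over $n$, the law and $\varphi$,*

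$$\sum_iw_i\varphi_i=O_P(E|\varphi|),\qquad\sum_iw_i\varphi_i-E\varphi=O_P(s_\varphi/\sqrt n).\tag{A.7}$$

*For a fixed law and fixed $\varphi$ with $s_\varphi<\infty$,*

$$\sum_iw_i\varphi_i=\frac1n\sum_i\left[\varphi_i-\int_{t<\tau_C}\frac{\varphi_i-E(\varphi\mid T>t)}{\bar G(t)}\,dM_i(t)\right]+o_P(n^{-1/2}).\tag{A.8}$$

*Proof* We may take $\varphi=0$ on $\{T\ge\tau_C\}$, because such failures are almost surely unobserved and $s_\varphi<\infty$ already forces this. An atom of $C$ at a finite $\tau_C$ can then be spread over $(\tau_C,\tau_C+1)$ without changing the sums. So assume that $G$ is continuous.

Let $R(t)=\sum_iI(Y_i\ge t)$, let $Y_{(n)}$ be the largest observation, and let $S_n$ be the Kaplan–Meier estimator of $S$. Gill [8, Lemmas 2.6 and 2.7] gives, for $x>1$,

$$\Pr\Big\{\sup_{t\le Y_{(n)}}\frac{S_n}{S}>x\Big\}\le\frac1x,\qquad\Pr\Big\{\sup_{t\le Y_{(n)}}\frac{nS\bar G}{R}>x\Big\}\le xe^{1-x}.$$

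Since $S_n(t-)\bar G_n(t-)=R(t)/n$, the variable $\Xi=\sup_{t\le Y_{(n)}}\bar G(t)/\bar G_n(t-)$ is uniformly $O_P(1)$. Thus $nw_i\le\Xi\delta_i/\bar G(Y_i)$, and Markov's inequality gives the first part of (A.7).

Let $\bar\varphi(t)$ be the average of the $\varphi_i$ over the risk set. Follow $n\sum_iw_i^t\varphi_i$ as $t$ increases. It changes only at censoring times. When subject $j$ is censored and $R\ge2$, the jump is $-R(\varphi_j-\bar\varphi)/\{(R-1)\bar G_n(t-)\}$. These possible jumps sum to zero over the risk set, so

$$n\sum_iw_i\varphi_i=\sum_i\varphi_i-\sum_i\int\frac{R\,I(R\ge2)}{R-1}\,\frac{\varphi_i-\bar\varphi}{\bar G_n(t-)}\,dM_i-\frac{(1-\delta_{(n)})\varphi_{(n)}}{\bar G_n(Y_{(n)}-)}.$$

Use the filtration in which all $(X_i,T_i)$ are known at the start. The predictable variation of the middle term is at most $4\Xi^2$ times

$$\sum_i\varphi_i^2\int_{-\infty}^{Y_i}\bar G^{-3}\,dG,$$

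and this sum has expectation at most $ns_\varphi^2$. The last term is at most $\Xi\max_i|\varphi_i|/\bar G(Y_i)$ in absolute value, and $E\{\varphi^2/\bar G(Y)^2\}\le2s_\varphi^2$. Lenglart's and Chebyshev's inequalities complete (A.7).

For a fixed law, that maximum is $o_P(\sqrt n)$. Fix $t_1$ below the right endpoint of $Y$. Uniformly on $t\le t_1$, we have $R/(R-1)\to1$, $\bar G_n(t-)\to\bar G(t)$ and $\bar\varphi(t)\to E(\varphi\mid T>t)$ in probability. On this range, the martingale above and its counterpart in (A.8), multiplied by $n$, differ by $o_P(\sqrt n)$. Beyond $t_1$, each has predictable variation $O_P(n)E\{\varphi^2I(T>t_1)/\bar G(T)\}$. This expectation tends to zero as $t_1$ increases to the endpoint, which proves (A.8). □

We also use the convexity lemma [15]: random convex functions that converge pointwise in probability to a finite deterministic function converge uniformly in probability on compact sets.

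*Proof of Theorem* 3.2 The $w_i^t$ are the Kaplan–Meier weights obtained when censoring times above $t$ are replaced by $\infty$. Apply (A.8) to these weights with $\varphi=X$, and to the $w_i$ with $\varphi=XI(\varepsilon<0)$. Put $\chi(t)=X\{\operatorname{sgn}\varepsilon-a(t)\}$. Then

$$\begin{aligned}\Psi_n&:=\sqrt n\sum_i\{\bar w_i-2w_iI(\varepsilon_i<0)\}X_i\\&=\frac1{\sqrt n}\sum_i\left[X_i\operatorname{sgn}\varepsilon_i-\int_{t<\tau_C}\frac{\chi_i(t)-E\{\chi(t)\mid T>t\}}{\bar G(t)}\,dM_i(t)\right]+o_P(1),\end{aligned}\tag{A.9}$$

which converges to $N(0,\Sigma_a)$.

For $g\in\mathbb R^d$, put $y=g^\top X/\sqrt n$ and $e_n=(y-\varepsilon)_+-(-\varepsilon)_+-yI(\varepsilon<0)$. By (2.3),

$$\Gamma_n(g):=n\{L_a(\beta_0+g/\sqrt n)-L_a(\beta_0)\}=-g^\top\Psi_n+2n\sum_iw_ie_{ni}.$$

We have $0\le e_n\le|y|I(|\varepsilon|\le|y|)$, and (A1) gives $2nEe_n\to g^\top Ag/2$.

Split the last sum according to the event $\mathcal D=\{\|X\|\le K,\ \beta_0^\top X\le t_1\}$, where $t_1<\tau_C$. By (A.7), the part on $\mathcal D$ differs from its population value by $O_P(n^{-1/4})$. The other part is $O_P[E\{\|X\|^2I(\mathcal D^c)\}]$, and (A3) allows this expectation to be made arbitrarily small. By the convexity lemma,

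$$\Gamma_n(g)=-g^\top\Psi_n+\tfrac12g^\top Ag+o_P(1)$$

uniformly on compact sets. Hence minimizers exist with probability tending to one, and all satisfy $\sqrt n(\tilde\beta-\beta_0)=A^{-1}\Psi_n+o_P(1)$.

It follows that the penalty weights of the nonzero coordinates vanish with probability tending to one. For the zero coordinates, $\sqrt np'_{\lambda_n}(|\tilde\beta_j|)\to\infty$ in probability. The rescaled penalized minimizers therefore lie in $\{\Gamma_n\le0\}$, which is bounded in probability.

By convexity, $\Gamma_n$ has an $O_P(1)$ Lipschitz constant on each compact set. With probability tending to one, replacing a nonzero $g_2$ by zero thus lowers the penalized criterion. Minimizing $\Gamma_n(g_1,0)$ gives the stated limit. □

*Proof of Theorem* 3.3 The median restriction gives $E\{\operatorname{sgn}(\varepsilon)I(T>t)\mid U\}\ge0$, so $0\le a_*\le1$. If $\Pr(Z>\tau_C)>0$, then $\Pr(\tau_C<T<Z)>0$. In that case all terms in part (1) are infinite and (A3) fails. Otherwise $Z<\tau_C$ almost surely, because $Z$ is continuous, and we assume this from now on.

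For a bounded function $a$, define

$$V(a)=1+\int_{t<\tau_C}\{1-a_*^2+(a-a_*)^2\}\,\frac{S\,dG}{\bar G^2}.\tag{A.10}$$

The expression in braces equals $E[\{\operatorname{sgn}\varepsilon-a(t)\}^2\mid T>t]$. Let $\bar s(t)=E(\operatorname{sgn}\varepsilon\mid T=t)$. From $d(Sa_*)=\bar s\,dS$ we get $d\{S(1-a_*^2)\}=(1-2a_*\bar s+a_*^2)\,dS$. Therefore

$$S(t)\{1-a_*(t)^2\}=E[\{\operatorname{sgn}\varepsilon-a_*(T)\}^2I(T>t)],$$

and both sides tend to one as $t\to-\infty$. Fubini's theorem now gives

$$V(a_*)=V_*,\qquad V(1)=4E\{I(\varepsilon<0)/\bar G(T)\}-1.$$

Part (1) follows from (A.10), since $0\le(1-a_*)^2\le1-a_*^2$.

For part (2), the functions $1-a$, with $a$ a tilt, are dense in $L^2(S\bar G^{-2}dG)$ on $(-\infty,\tau_C)$. This space contains $1-a_*$ because $V(1)<\infty$. Hence the infimum of $V(a)$ over tilts is $V_*$.

Under $P_0$, the matrix $A$ is block diagonal with last entry $2Ef_0(U)$. By (A.9), $\tilde\beta_W$ has influence function $W\psi_a/\{2Ef_0(U)\}$, where

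$$\psi_a=\operatorname{sgn}\varepsilon-\int_{t<\tau_C}\frac{\operatorname{sgn}\varepsilon-a(t)}{\bar G(t)}\,dM(t).$$

We have $E\psi_a^2=V(a)$ and $E(\psi_a\mid U,T)=\operatorname{sgn}\varepsilon$. The covariance of this influence function with the score $2f_0mW$ in (A.6) is therefore one. By Le Cam's third lemma, under $P_{h/\sqrt n,m}$,

$$\sqrt n\,\tilde\beta_W\xrightarrow{D}N\big(h,\ V(a)/\{2Ef_0(U)\}^2\big).$$

By contiguity, all minimizers share this expansion and have $\tilde\beta_U-\beta=O_P(n^{-1/2})$. Choosing $V(a)$ close to $V_*$ proves part (2). □

*Proof of Theorem* 3.4 Here $U=Z$, and $K$ denotes constants that do not depend on $n$, $s$ or $\gamma$.

*The least favourable direction.* For $s\ge0$, put

$$q(z)=I(z\le s)\sum_{j\ge0}\phi(z-j),\qquad\iota(e)=I(-2<e<-1),\qquad p(z)=1-\frac{q(z)-q(z-1)}{\phi(z)}.$$

Then $p\ge0$, $p(z)=0$ for $z\le s$, and $Ep(Z)=1$. Define

$$c_1(z,t)=\frac{q(z-1)\iota(t-z+1)-q(z)\iota(t-z)}{\phi(z)f(t-z)},\qquad r_1(z,t)=p(z)\,\frac{\iota(z-t)-\iota(t-z)}{2f(t-z)}.$$

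Both vanish unless $1<|t-z|<3$. Direct integration gives

$$E(c_1\operatorname{sgn}\varepsilon\mid Z)=1-p(Z),\qquad E(r_1\operatorname{sgn}\varepsilon\mid Z)=p(Z),\qquad E(r_1\mid Z)=0.$$

We have $q\le2$ everywhere, and $q(z-1)\le q(z)\le2\phi(z)$ for $z\le0$. Hence

$$\|c_1\|_\infty+\|r_1\|_\infty\le K/\phi(s+1),$$

and $m=c_1+r_1$ belongs to $\mathcal M$.

Put $\Lambda=\|c_1\|_\infty$. Given $(Z,T,C)$, set $Z^\dagger=Z-\operatorname{sgn}c_1$ with probability $|c_1|/\Lambda$, and $Z^\dagger=Z$ otherwise. At $T=t$, the moves $z\to z+1$ and $z+1\to z$ both have joint density $q(z)\iota(t-z)/\Lambda$. So $Z^\dagger$ is a companion of range one, and

$$E(c_1\mid Z,O)=\Lambda E(Z-Z^\dagger\mid Z,O).$$

The function $r_1$ vanishes for $t\le s-2$ and has mean zero given $Z$. Thus $E(r_1\mid Z,O)=0$ on $\{Y\le s-2\}$. Since $E|r_1|=1$,

$$\|E(r_1\mid Z,O)\|_2^2\le\bar G(s-2)\,Er_1^2\le K\bar G(s-2)/\phi(s+1).$$

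*Lower bounds.* Suppose that $\gamma$ and $\gamma l_\gamma/\phi(s+1)$ tend to zero. Then $(\gamma,m)$ is eventually admissible. Because $\zeta_\gamma$ is odd in $w$, the law of $(Z,T,C)$ under $P_{\gamma,m}$ is the same as under $P_0$.

Given $(Z,O)$, the mean of $W$ is $k_\gamma E(m\mid Z,O)$ for a constant $0<k_\gamma\le2\bar f\gamma$. Its conditional density is at most $e^{v^2/2}\phi$, where

$$v^2=2\log\frac{1+2\bar f\gamma l_\gamma\|m\|_\infty}{2\Phi(l_\gamma)-1}\to0.$$

Talagrand's inequality [19] states that the squared quadratic Wasserstein distance of a law from $N(0,1)$ is at most twice its relative entropy. The conditional quantile coupling therefore gives $W=N+\Delta$, with $N$ standard normal and independent of $(Z,O)$, and $E(\Delta^2\mid Z,O)\le v^2$. Lemma A.1 with $\eta=0$ yields

$$\sup_QP_{\gamma,m}(\mathcal S_0)\le\Phi\left(K\gamma\sqrt{\frac{n\bar G(s-2)}{\phi(s+1)}}\right)+\frac{K\gamma}{\phi(s+1)}+2v^{2/3}.\tag{A.11}$$

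For part (2), take $s=\max(\tau_C,0)+2$ and a sufficiently small fixed $\gamma$. The first term is then $1/2$ for every $n$.

For part (1), take $s_n^2=2\log n/(1+\nu)$ and $\gamma=n^{-\kappa}$. Then

$$\phi(s_n+1)=n^{-1/(1+\nu)+o(1)},\qquad\bar G(s_n-2)=n^{-\nu/(1+\nu)+o(1)}.$$

For $\kappa>1/(1+\nu)$, the right side of (A.11) tends to $1/2$.

*Upper bound in part* (1). Consider an admissible sequence with coefficients $\beta_n=(1,\gamma_n)^\top$, where $\gamma_n\to0$. Let $\rho_n=n^{-\kappa}$ and $b=\beta_n+\rho_ng$, with $g\in\mathbb R^2$ fixed. The median restriction gives

$$\begin{aligned}\bar\Gamma_n(g)&:=\rho_n^{-2}E\{|T-b^\top X|-|T-\beta_n^\top X|\}\\&=2\rho_n^{-2}E\{|T-b^\top X|\,I(T\text{ lies between }b^\top X\text{ and }\beta_n^\top X)\}.\end{aligned}$$

The likelihood ratio (3.2) is uniformly bounded above, and is uniformly bounded below on $|w|\le1$. Hence the upper and lower limits of $\bar\Gamma_n(g)$ lie between two fixed positive multiples of $\|g\|^2$. By the convexity lemma, applied along subsequences on which $\bar\Gamma_n$ converges, the minimizers have error $o_P(\rho_n)$ provided that, for each $g$,

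$$L_1(b)-L_1(\beta_n)-\rho_n^2\bar\Gamma_n(g)=o_P(\rho_n^2).\tag{A.12}$$

Put $\varphi_n=(b^\top X-T)_+-(\beta_n^\top X-T)_+$. By (2.3), the left side of (A.12) equals

$$2\Big(\sum_iw_i\varphi_{ni}-E\varphi_n\Big)+O_P(\rho_n/\sqrt n).$$

Moreover, $|\varphi_n|\le\rho_n\|g\|\|X\|\,I[T\le\{1+o(1)\}\|X\|]$, and the density of $\|X\|$ is at most $Kte^{-t^2/2}$. With $s_n$ as above,

$$E\{|\varphi_n|I(T>s_n)\}\le\rho_nn^{-1/(1+\nu)+o(1)},\qquad E\frac{\varphi_n^2I(T\le s_n)}{\bar G(T)}\le\rho_n^2n^{(\nu-1)/(1+\nu)+o(1)}.$$

Apply the first bound in (A.7) to the part $T>s_n$ and the second to the part $T\le s_n$. The left side of (A.12) is then $O_P\{\rho_nn^{-1/(1+\nu)+o(1)}\}$, which is $o_P(\rho_n^2)$ for $\kappa<1/(1+\nu)$.

*Part* (3). We use the informative subset idea of [20]. Put $z_0=\min(\tau_C,0)-2$. In (2.3) with $a\equiv1$, keep only the summands with $X_i\in[z_0-1,z_0]\times[-1,1]$.

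The preceding argument applies to this criterion along any admissible sequence. Now $|\varphi_n|=O(\rho_n)$, and for large $n$ the function $\varphi_n$ vanishes unless $T\le z_0+1$, where $\bar G$ is bounded away from zero. By (A.7), the left side of (A.12) is $O_P(\rho_n/\sqrt n)$. The error is thus $o_P(\rho_n)$ for every $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$, and hence it is $O_P(n^{-1/2})$. □
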